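\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MB}{\mathrm{Med}\mbox{-}\mathrm{bias}}
\newcommand{\OMB}{\mathrm{O}\mbox{-}\mathrm{Med}\mbox{-}\mathrm{bias}}

\title{The Price of Orthant Median Unbiasedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain and Kuchibhotla showed that valid confidence regions for a $d$-dimensional parameter exist exactly when some estimator has vanishing orthant median bias. We ask how accurate such an estimator can be. In the Gaussian shift model, with any covariance matrix and any bound $\delta\ge0$ on the bias, we show that the errors obey an entropy inequality and that this inequality is the only obstruction. Every family of marginal error laws that satisfies it is matched by an estimator, up to a factor $1+\eps$ and an additive multiple of the expected maximum norm of the noise. For unit variances, the worst-case mean squared error per coordinate is asymptotic to $(2\log2-1)d$ when $\delta=0$, and to $2\log(d/\delta)$ when $\delta\to0$ subexponentially. One formula covers both regimes and the transition between them. We also find the optimal risk in the maximum norm, with its sharp leading constant, and extend the lower bound to regular parametric models.
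\end{abstract}

\section{Introduction}
Median unbiasedness ties estimation to inference. The HulC of \citet{hulc} turns median unbiased estimators into confidence intervals, and \citet{kbw} proved that every valid interval yields an asymptotically median unbiased estimator in return. \citet{jk} carried this equivalence to $\RR^d$. They measure an estimator by its \emph{orthant median bias}, which is zero when the error falls into each of the $2^d$ orthants with equal probability. They proved that rectangular hulls of such estimators have known coverage, and that asymptotically valid non-trivial confidence regions exist if and only if some non-trivial estimator has vanishing orthant median bias.

The equivalence is silent about accuracy. For regular models in one dimension nothing is lost, because efficient estimators are asymptotically median unbiased and are optimal among such estimators \citep{pfanzagl}. In higher dimensions, as \citet{jk} point out, an efficient estimator with correlated coordinates is not orthant median unbiased, even asymptotically. Their remedy is to report a random vertex of a confidence box, and its error grows without bound as the bias is sent to zero. This raises the question studied here: \emph{what is the smallest risk of an estimator whose orthant median bias is at most $\delta$?}

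We answer it in the Gaussian shift model, the limit experiment of regular estimation. The signs of an orthant median unbiased estimator are $d$ independent bits, and together they cannot carry more information than the data. Our main result is that this necessary condition is also sufficient, up to a factor $1+\eps$ and an additive term at the level of the noise. Consequently, exact unbiasedness can multiply the mean squared error by $(2\log2-1)d\approx0.386\,d$, and asymptotically by no more. We also find that the random vertex, wasteful as it looks, is worst-case optimal, including the constant, whenever $\delta\to0$ and $\log(1/\delta)=o(d)$.

To our knowledge the question has not been posed before, although \citet{kbw} close by asking for a theory of optimality for their univariate construction. Two earlier works come closest. \citet{sung} proved a Cram\'er--Rao analogue for multivariate median unbiased estimators. It concerns the height of the density at the median rather than a risk. \citet{lf} recast the knockoff filter of \citet{bc} as adding Gaussian noise until the covariance is diagonal, and showed that this ``whitening'' is expensive when a large eigenvalue has a dense eigenvector. Our lower bounds hold for all estimators, and they assume only that the signs of the errors are uniform. Our upper bounds beat the best whitening, sometimes by an unbounded factor.

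The article proceeds as follows. Section~\ref{sec:setup} sets up the problem and recalls the two known constructions. Section~\ref{sec:main} contains the main results. Section~\ref{sec:regular} treats regular models and rectangular hulls, and Section~\ref{sec:disc} discusses what remains open. Proofs are collected in the supplement.

\section{Orthant median bias and risk}\label{sec:setup}
Let $u$ be the uniform law on $\{-1,1\}^d$. A \emph{sign vector} of $Z\in\RR^d$ is a random $S\in\{-1,1\}^d$ with $S_jZ_j\ge0$ for all $j$; zeros may be resolved at random. One example is $\sgn(Z)$, where we set $\sgn(0)=1$. The definition in \citet[Section 3.2]{jk} can be written as
\[
\OMB_P(\hth;\theta)=\min_S\;2^{d-1}\Big(2^{-d}-\min_s\PP(S=s)\Big),
\]
the minimum being over sign vectors of $\hth-\theta$. Indeed, finite compositions of their elementary operations amount to Markov kernels on $\{-1,0,1\}^d$ that alter only zero entries, and these kernels form a compact set. Hence the bias is at most $\delta$ if and only if some sign vector satisfies
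\begin{equation}\label{eq:omb}
\PP(S=s)\ge(1-2\delta)2^{-d}\quad\text{for all }s.
\end{equation}
Taking complements, \eqref{eq:omb} gives
\begin{equation}\label{eq:events}
\PP(S\in A)\le 2\delta+u(A)\quad\text{for all }A\subseteq\{-1,1\}^d.
\end{equation}
The univariate median bias is $\MB_P(\hth_j;t)=(1/2-\min\{P(\hth_j\ge t),P(\hth_j\le t)\})_+$.

We observe $X=\theta+\xi$, where $\theta\in\RR^d$ and $\xi\sim N(0,\Sigma)$. The matrix $\Sigma$ is known, has positive diagonal, and may be singular. Set
\[
\|h\|_\Sigma=\inf\{\|z\|_2:\Sigma^{1/2}z=h\},\qquad \sigma=\max_j\Sigma_{jj}^{1/2},\qquad M=\EE\|\xi\|_\infty .
\]
Then $\KL(P_\theta\|P_{\theta+h})=\|h\|_\Sigma^2/2$, and
\[
\|h\|_\infty\le\sigma\|h\|_\Sigma,\qquad \sigma\sqrt{2/\pi}\le M\le\sigma\sqrt{2\log(2d)}.
\]
Throughout, $\delta\in[0,1/2)$ and $L=\log(1/\delta)$, with $L=\infty$ if $\delta=0$. Let $\mathcal D_\delta$ be the class of randomized $\RR^d$-valued estimators whose orthant median bias is at most $\delta$ at every $\theta$. We study
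\[
R_2(\Sigma,\delta)^2=\inf_{\hth\in\mathcal D_\delta}\sup_\theta\frac1d\,\EE_\theta\|\hth-\theta\|_2^2,
\qquad
R_\infty(\Sigma,\delta)=\inf_{\hth\in\mathcal D_\delta}\sup_\theta\EE_\theta\|\hth-\theta\|_\infty .
\]
Without the constraint $X$ is minimax, and these values are $\tr(\Sigma)/d$ and $M$. For a correlation matrix, $R_2^2$ is therefore the factor by which the constraint inflates the mean squared error.

\paragraph{Example 1: Whitening.} Let $\Delta\succeq\Sigma$ be diagonal, and add independent $N(0,\Delta-\Sigma)$ noise to $X$, as in \citet{lf}. The result lies in $\mathcal D_0$ and has mean squared error $\tr(\Delta)/d$ per coordinate. For a correlation matrix, $\Delta=dI$ always works.\hfill$\diamond$

\paragraph{Example 2: A random vertex.} Let $\Sigma$ be a correlation matrix, $\delta>0$, $t=\sqrt{2\log(d/\delta)}$ and $\eta\sim u$. Then $X+t\eta$ lies in $\mathcal D_\delta$ and has mean squared error $1+2\log(d/\delta)$. This is the construction of \citet[Theorem 4.1]{jk} applied to a Bonferroni box, without their auxiliary jitter.\hfill$\diamond$

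\section{Optimal risk under bounded orthant median bias}\label{sec:main}
\subsection{An entropy inequality}
The divergence of a sign with mean $m\in[0,1]$ from a fair sign is
\[
\psi(m)=\tfrac{1+m}{2}\log(1+m)+\tfrac{1-m}{2}\log(1-m).
\]
The function $\psi$ is convex and increasing, with $\psi(m)\ge m^2/2$, $\psi(1)=\log2$ and $2\int_0^1\psi=2\log2-1$.

\begin{proposition}\label{prop:info}
In any statistical model, if $\OMB_{P'}(\hth;\theta')=0$, then for every $P$,
\begin{equation}\label{eq:general}
\sum_{j=1}^d\psi\big(2\,\MB_P(\hth_j;\theta_j')\big)\le\KL(P\|P').
\end{equation}
In the Gaussian model, every $\hth\in\mathcal D_0$ satisfies, for all $\theta$ and $h$,
\begin{equation}\label{eq:info}
\sum_{j=1}^d\psi\big(P_\theta(|\hth_j-\theta_j|<|h_j|)\big)\le\tfrac12\|h\|_\Sigma^2 .
\end{equation}
\end{proposition}
The proof is in Section~\ref{s:info}. Coordinatewise median unbiasedness would bound each summand separately; orthant median unbiasedness bounds the sum. It turns out that allowing a bias $\delta$ amounts to dropping \eqref{eq:info} for alternatives whose divergence exceeds $\log(1/\delta)$.

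\begin{definition}
Non-negative finite random variables $V=(V_1,\ldots,V_d)$ are \emph{feasible} for $(\Sigma,\delta)$ if
\begin{equation}\label{eq:feasible}
\sum_{j=1}^d\psi\big(\PP(V_j<|h_j|)\big)\le\tfrac12\|h\|_\Sigma^2\qquad\text{whenever}\qquad\tfrac12\|h\|_\Sigma^2\le L.
\end{equation}
Let $R_*(\Sigma,\delta)^2$ be the infimum of $d^{-1}\sum_j\EE V_j^2$ over feasible $V$.
\end{definition}
This is a convex program in $d$ univariate distribution functions. By \eqref{eq:info}, the mean squared error per coordinate of any $\hth\in\mathcal D_0$ is at least $R_*(\Sigma,0)^2$ at \emph{every} $\theta$.

\subsection{Sufficiency of the entropy inequality}
Feasibility involves only marginal laws, whereas zero bias prescribes $2^d$ joint probabilities exactly. Nevertheless, the two requirements are essentially equivalent.

\begin{theorem}\label{thm:main}
For $\eps>0$ and $q\in[1,\infty)$ there is a constant $C=C(\eps,q)$ such that the following hold for all $d$, $\Sigma$ and $\delta$.
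\begin{enumerate}
\item[(a)] For every $\hth\in\mathcal D_\delta$ and every $\theta$, there is a feasible $V$ with
\[
\|V_j\|_{L^q}\le(1+\eps)\|\hth_j-\theta_j\|_{L^q(P_\theta)}+C\sigma\quad\text{for all }j.
\]
\item[(b)] For every feasible $V$, there is a random vector $W$, independent of $X$, such that $\hth=X+W$ lies in $\mathcal D_\delta$ and
\[
\|\hth_j-\theta_j\|_{L^q(P_\theta)}\le(1+\eps)\|V_j\|_{L^q}+CM\quad\text{for all }j\text{ and }\theta.
\]
\end{enumerate}
In particular, $|R_2(\Sigma,\delta)-R_*(\Sigma,\delta)|\le\eps R_*(\Sigma,\delta)+C_\eps M$, where $C_\eps$ depends only on $\eps$.
\end{theorem}
The proof is in Section~\ref{s:main}. For correlation matrices, the theorem gives $R_2\sim R_*$ whenever either of $R_2^2$ and $R_*^2$ is of larger order than $\log d$.

The noise in (b) is built in two stages. First we draw independent symmetric coordinates with magnitudes close to $V_j$, and discard the draw if it is atypical for some shift in a net. Truncation to a typical set is a familiar device in information theory \citep[e.g.,][]{hv}. What remains gives \emph{at most} $2^{-d}$ to every orthant and has total mass close to one. Then the deficit is filled exactly by a random vertex with a non-uniform law. The next lemma, proved in Section~\ref{s:vertex}, supplies that law. We write $t\circ\eta$ for the coordinatewise product.

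\begin{lemma}\label{lem:vertex}
Let $\xi$ have an arbitrary law $Q$ on $\RR^d$, let $t\in(0,\infty)^d$, and put $N=\#\{j:|\xi_j|\ge t_j\}$. Suppose that $\EE_Q[2^N;N\ge1]\le\gamma\,Q(N=0)$ for some $\gamma\in(0,1)$. Then for every $g:\{-1,1\}^d\to[\gamma,1]$ there are weights $\nu(\eta)\ge0$ such that
\[
\sum_{\eta\in\{-1,1\}^d}\nu(\eta)\,Q\big(\sgn(\xi+t\circ\eta)=s\big)=2^{-d}g(s)\quad\text{for all }s.
\]
\end{lemma}

\subsection{Explicit values and the worst case}
The following values of $R_*$ are derived in Section~\ref{s:values}.
\begin{proposition}\label{prop:values}
\begin{enumerate}
\item For every diagonal $\Delta\succeq\Sigma$, $R_*(\Sigma,0)^2\le(2\log2-1)\tr(\Delta)/d$.
\item If the largest eigenvalue $\lambda$ of $\Sigma$ has an eigenvector in $\{-1,1\}^d$, then $R_*(\Sigma,0)^2=(2\log2-1)\lambda$.
\item The maximum of $R_*(\Sigma,\delta)^2$ over correlation matrices is $2\int_0^1\min\{d\psi(m),L\}\,dm$.
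\end{enumerate}
\end{proposition}
By part 1 and Theorem~\ref{thm:main}, whenever whitening costs much more than $M^2$ per coordinate, its mean squared error can be cut by $61\%$ with the signs still exactly uniform.

\paragraph{Example 3: Equicorrelation.} Suppose the variances are one and all correlations equal $\rho\ge0$. Part 2 applies with $\lambda=1+(d-1)\rho$. Comparing $d$ treatments with a common control in a balanced design gives $\rho=1/2$. Every orthant median unbiased estimator then has at least $0.193(d+1)$ times the mean squared error of $X$, at every $\theta$. The bound $(2\log2-1)\lambda$ is attained asymptotically.\hfill$\diamond$

\paragraph{Example 4: An unbounded gain over whitening.} Let $\Sigma_{ij}=1/(ij)$. Every diagonal $\Delta\succeq\Sigma$ has $\tr\Delta\ge\mathbf 1^\top\Sigma\mathbf 1\ge\log^2d$. Multiplying coordinate $j$ by $j$ turns $\Sigma$ into $\mathbf{11}^\top$. For this matrix $M\le1$, and the constants $V_j=\sqrt{2j\log2}$ are feasible, because at most $z^2/(2\log2)$ of them lie below $|z|$. Applying Theorem~\ref{thm:main}(b) and scaling back gives an estimator in $\mathcal D_0$ with total squared error $O(\sum_jj/j^2)=O(\log d)$.\hfill$\diamond$

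\medskip
The next theorem determines the worst case over the whole range of $\delta$, including the range in which the additive term of Theorem~\ref{thm:main} matters.

\begin{theorem}\label{thm:worst}
Let $d\to\infty$, and let $\delta=\delta_d\ge0$ satisfy $\limsup\delta_d<1/2$. Then, with the supremum over all $d\times d$ correlation matrices,
\[
\sup_\Sigma R_2(\Sigma,\delta)^2=(1+o(1))\;2(1-2\delta)\int_0^1\min\Big\{d\,\psi(m),\,\log\frac d\delta\Big\}\,dm .
\]
\end{theorem}
The proof is in Section~\ref{s:worst}. The right side is asymptotic to $(2\log2-1)d$ for $\delta\le2^{-d}$, and to $2(1-2\delta)\log(d/\delta)$ for $\log(1/\delta)=o(d)$. So the random vertex of Example 2 is asymptotically worst-case optimal if and only if $\delta\to0$ and $\log(1/\delta)=o(d)$. For fixed $\delta>0$ we have $R_*^2\le2L$, while $R_2^2$ can be of order $\log d$. The additive term in Theorem~\ref{thm:main}(b) therefore cannot be replaced by $o(M)$.

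\subsection{The maximum norm}
For the loss that matches rectangular regions there is a closed formula. Let $|h|_{(k)}$ be the $k$-th largest of $|h_1|,\ldots,|h_d|$, and set
\[
\omega_k=\max_{\|h\|_\Sigma\le1}|h|_{(k)},\qquad r_k=\sqrt{2\min\{k\log2,\,L\}},\qquad\Omega(\Sigma,\delta)=\max_{1\le k\le d}\omega_kr_k .
\]
\begin{theorem}\label{thm:sup}
For all $d$, $\Sigma$ and $\delta$,
\[
\max\{M,\;\Omega(\Sigma,\delta)-3\sigma\}\le R_\infty(\Sigma,\delta)\le\Omega(\Sigma,\delta)+7M.
\]
\end{theorem}
The proof is in Section~\ref{s:sup}. Thus $R_\infty\asymp M+\Omega$ always, with absolute constants, and $R_\infty\sim\Omega$ whenever $\Omega/M\to\infty$. For $\delta=0$, $\Omega$ is $\sqrt{2\log2}$ times the norm of $\Sigma^{1/2}$ as an operator from $\ell_2$ to weak $\ell_2$.

\section{Regular models and rectangular hulls}\label{sec:regular}
For fixed $d$, the number $R_*$ is an efficiency bound for asymptotically orthant median unbiased estimators. As in \citet{pfanzagl}, no limiting distribution is assumed.

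\begin{theorem}\label{thm:lan}
Consider $n$ i.i.d.\ observations from a model that is differentiable in quadratic mean at an interior point $\theta_0$, with nonsingular Fisher information $\Sigma^{-1}$. Put $\theta_{n,h}=\theta_0+h/\sqrt n$. If
\begin{equation}\label{eq:local}
\OMB_{P_{\theta_{n,h}}}(\hth_n;\theta_{n,h})\to0\quad\text{for every }h\in\RR^d,
\end{equation}
then $\liminf_n(n/d)\,\EE_{\theta_0}\|\hth_n-\theta_0\|_2^2\ge R_*(\Sigma,0)^2$.

Conversely, suppose that $\sqrt n(\widetilde\theta_n-\theta_{n,h})$ converges in law to $N(0,\Sigma)$ under $\theta_{n,h}$ for every $h$. Let $W$ be as in Theorem~\ref{thm:main}(b) for $(\Sigma,0)$, independent of the data. Then $\widetilde\theta_n+W/\sqrt n$ satisfies \eqref{eq:local}, and its normalized error converges in law to $\xi+W$.
\end{theorem}
The proof is in Section~\ref{s:lan}.

The price is passed on to confidence regions. If $Z$ and $Z'$ are i.i.d.\ with median zero, then $\EE(Z-Z')^2\ge\EE Z^2$, since a mean lies within one standard deviation of a median. In Example 3, the rectangular hull of two or more independent copies of any $\hth\in\mathcal D_0$ therefore has mean squared side length at least $(2\log2-1)\rho d$. The hull of $B=\lceil\log_2(2d/\alpha)\rceil$ uncorrected copies of $X$ has level $1-\alpha$ by the union bound \citep{hulc}, and its mean squared side length is only $O(\log B)$.

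\section{Discussion}\label{sec:disc}
We have shown that the accuracy available under a bound on orthant median bias is governed by one entropy inequality. Orthant median unbiasedness characterizes when inference is possible, but under strong correlation it is far more expensive than inference itself. A Bonferroni box has squared half-width of order $\log d$, while an exactly unbiased estimator may need mean squared error of order $d$.

Three questions remain. First, for an individual $\Sigma$ with $R_*=O(M)$, Theorem~\ref{thm:main} says only that $R_2=O(M)$, and we do not know the exact order. Second, our constant $C_\eps$ is large and the construction is not computationally efficient. A practical sampler that improves on whitening would be of interest. Third, we have taken $\Sigma$ as known, and exact unbiasedness with unknown covariance may cost more.

\newpage
\setcounter{section}{0}
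\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``The Price of Orthant Median Unbiasedness''
\end{center}

\section{Standard Gaussian facts}
Write $\mathcal C=[-1,1]^d$ and $\mathcal B=\{h:\|h\|_\Sigma\le1\}$, so that $\mathcal B\subseteq\sigma\mathcal C$. Let $\overline\Phi$ be the standard normal tail function.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(i)] For $r\ge0$, $\PP(\xi\notin2M\mathcal C+r\mathcal B)\le\overline\Phi(r)\le\frac12e^{-r^2/2}$.
\item[(ii)] For $r,v>0$, the set $r\mathcal B$ contains a $v$-net in the maximum norm with at most $2\exp(8r^2M^2/v^2)$ points.
\item[(iii)] If $\|h\|_\Sigma\le r\le a$ and $P_{\theta+h}(A)\le e^{-a^2/2}$, then $P_\theta(A)\le e^{-(a-r)^2/2}$. The event $A$ may involve auxiliary randomization.
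\item[(iv)] Let $c\in(0,1)$, and give $\theta$ the prior $N(0,c^2\Sigma/(1-c^2))$. Then every estimator satisfies $\hth-\theta=W+c\xi'$, where $\xi'\sim N(0,\Sigma)$ is independent of $W=\hth-c^2X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The Gaussian isoperimetric inequality \citep{borell} states that $\PP(\xi\in A)\ge1/2$ implies $\PP(\xi\notin A+r\mathcal B)\le\overline\Phi(r)$. By Markov's inequality it applies to $A=2M\mathcal C$.

(ii) This is the dual Sudakov inequality of \citet{ptj}; we follow \citet[Section 3.3]{lt}. If points $h_i\in r\mathcal B$ have pairwise distances exceeding $v$, the cubes $(4M/v)h_i+2M\mathcal C$ are disjoint. For symmetric $A$ we have $\PP(\xi\in y+A)\ge e^{-\|y\|_\Sigma^2/2}\PP(\xi\in A)$, so each cube has probability at least $\frac12\exp(-8r^2M^2/v^2)$. A maximal family of such points is the required net.

(iii) We may assume $0<r<a$. H\"older's inequality gives $P_\theta(A)\le P_{\theta+h}(A)^{1-1/p}e^{(p-1)r^2/2}$ for $p>1$. Take $p=a/r$.

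(iv) The Gaussian vector $c^2X-\theta$ has covariance $c^2\Sigma$ and is uncorrelated with $X$.
\end{proof}

\section{Proof of Proposition~\ref{prop:info}}\label{s:info}
Let $S$ be a sign vector of $\hth-\theta'$ that is uniform under $P'$. We may generate $S$ from the pattern of signs and zeros of $\hth-\theta'$ by a kernel that alters only zeros, so that $S$ is a sign vector under $P$ as well. Since $P(S_j=1)\le P(\hth_j\ge\theta_j')$ and $P(S_j=-1)\le P(\hth_j\le\theta_j')$,
\begin{equation}\label{eq:mean}
|\EE_PS_j|\ge2\,\MB_P(\hth_j;\theta_j').
\end{equation}
By subadditivity of entropy, a law $\mu$ on $\{-1,1\}^d$ with means $m_j$ satisfies
\begin{equation}\label{eq:subadd}
\KL(\mu\|u)\ge\sum_j\psi(|m_j|).
\end{equation}
Together with the data processing inequality, these bounds prove \eqref{eq:general}.

In the Gaussian model put $G_j(x)=P_\theta(|\hth_j-\theta_j|<x)$. For $x>0$,
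\begin{equation}\label{eq:avg}
\MB_{P_\theta}(\hth_j;\theta_j+x)+\MB_{P_\theta}(\hth_j;\theta_j-x)\ge1-P_\theta(\hth_j\ge\theta_j+x)-P_\theta(\hth_j\le\theta_j-x)=G_j(x).
\end{equation}
Also $G_j(0)=0$. Average \eqref{eq:general} over $\theta'=\theta\pm h$. Since $\psi$ is convex and increasing, \eqref{eq:info} follows.\qed

\section{Proof of Lemma~\ref{lem:vertex}}\label{s:vertex}
Let $p_0=Q(N=0)$, which is positive by the hypothesis. For $w:\{-1,1\}^d\to\RR$ define
\[
(\mathsf Kw)(s)=\sum_\eta w(\eta)\,Q\big(N\ge1,\ \sgn(\xi+t\circ\eta)=s\big).
\]
If $|\xi_j|<t_j$, then $\sgn(\xi_j+t_j\eta_j)=\eta_j$. So, given $\xi$, at most $2^N$ vectors $\eta$ produce $s$. Hence $\mathsf K$ is a positive operator with $\|\mathsf Kw\|_\infty\le\gamma p_0\|w\|_\infty$.

The map $w\mapsto(g-\mathsf Kw)/p_0$ is therefore a contraction. It preserves the set $\{0\le w\le1/p_0\}$, on which $0\le\mathsf Kw\le\gamma\le g\le1$. Its fixed point satisfies $w\ge0$ and $p_0w+\mathsf Kw=g$. Take $\nu=2^{-d}w$.\qed

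\section{Proof of Theorem~\ref{thm:main}}\label{s:main}
It suffices to take $\eps\le1/2$ and to prove both parts with $(1+2\eps)/(1-\eps)$ in place of $1+\eps$. The last assertion of the theorem then follows from the case $q=2$ and Minkowski's inequality.

\subsection{Part (a)}
For $\delta=0$, take $V_j=|\hth_j-\theta_j|$ and use \eqref{eq:info}. Now let $\delta>0$. The function $\psi(m)/m^2$ extends to a positive continuous function on $[0,1]$. Hence there is $\tau\in(0,\eps]$, depending only on $\eps$, such that
\begin{equation}\label{eq:tau}
\psi(m)\le(1+\eps)^2\psi((1-\tau)m)\quad\text{for all }m\in[0,1].
\end{equation}
Put $r_0=\sqrt{2\log(1/\tau)}+\sqrt{2\log2}$. If $\sqrt{2L}\le2r_0/\eps$, take the constants $V_j=\sigma\sqrt{2L}$; they make the left side of \eqref{eq:feasible} vanish. We may thus assume $\sqrt{2L}>2r_0/\eps$, which implies
\[
r:=\sqrt{2L}-r_0\ge\sqrt{2L}/(1+\eps).
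\]

Fix $h$ with $\|h\|_\Sigma\le r$. Generate a sign vector $S$ of $\hth-\theta-h$ as in Section~\ref{s:info}, so that \eqref{eq:omb} holds under $P_{\theta+h}$. Given $S=s$, set $S^*=s$ with probability $(1-2\delta)2^{-d}/P_{\theta+h}(S=s)$, and set $S^*=0$ otherwise. Under $P_{\theta+h}$, the vector $S^*$ vanishes with probability $2\delta$ and is otherwise uniform. Apply Lemma~\ref{lem:gauss}(iii) with $a=\sqrt{2L-2\log2}\ge r+\sqrt{2\log(1/\tau)}$. This gives $p:=P_\theta(S^*=0)\le\tau$.

Let $\mu$ be the law of $S^*$ under $P_\theta$, conditioned on $S^*\ne0$. Data processing, the chain rule, \eqref{eq:subadd} and the inequality $(1-p)\psi(m)\ge\psi((1-p)m)$ give
\[
\tfrac12\|h\|_\Sigma^2\ge(1-p)\KL(\mu\|u)\ge\sum_j\psi(|\EE_\theta S_j^*|)\ge\sum_j\psi\big((|\EE_\theta S_j|-\tau)_+\big).
\]
Average over $\pm h$, using \eqref{eq:mean}, \eqref{eq:avg} and the convexity of the non-decreasing function $m\mapsto\psi((m-\tau)_+)$. We obtain
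\begin{equation}\label{eq:robust}
\sum_j\psi\big((G_j(|h_j|)-\tau)_+\big)\le\tfrac12\|h\|_\Sigma^2\qquad\text{for }\|h\|_\Sigma\le r.
\end{equation}

Define $V_j'$ by $\PP(V_j'<x)=(G_j(x)-\tau)_+/(1-\tau)$, and let $V_j=(1+\eps)V_j'$. If $\|h\|_\Sigma\le\sqrt{2L}$, then \eqref{eq:robust} applies to $h/(1+\eps)$, and \eqref{eq:tau} yields \eqref{eq:feasible}. Finally, $\PP(V_j'\ge x)\le(1-G_j(x))/(1-\tau)$, so $\|V_j\|_{L^q}\le\frac{1+\eps}{1-\eps}\|\hth_j-\theta_j\|_{L^q}$.\qed

\subsection{Part (b)}
\paragraph{Constants.} Set
\[
\gamma=\frac13\Big(\frac{\eps^2}2\Big)^q,\qquad\kappa=\frac{\eps^4}{64},\qquad\zeta=\frac{\eps}{8\log(16/\eps^3)},\qquad K=\frac{2e^{2/\zeta}}{\eps^2}.
\]
Choose an integer $k_0\ge1/\eps$ so large that
\begin{equation}\label{eq:k0}
\sum_{k>k_0}4e^{-\kappa k}\le\gamma,\qquad\sum_{k>k_0}e^{1-\eps k/4}\le\gamma,\qquad\sum_{k>k_0}e^{1-k}2^{k/2}\le\frac\gamma2 .
\end{equation}
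Let $v=M\max\{4/\sqrt\kappa,\sqrt{\pi k_0}\}$ and $b=2M+v$. The ratio $b/M$ depends only on $\eps$ and $q$.

\paragraph{Step 1: Levels of the noise.} Let $\ell(x)$ be the least integer $k\ge0$ with $x\in2M\mathcal C+\sqrt{2k}\,\mathcal B$. By Lemma~\ref{lem:gauss}(i), $\PP(\ell(\xi)>k)\le e^{-k}/2$. The event $\mathcal E=\{\ell(\xi)\le\lceil L\rceil\}$ thus has probability at least $1-\delta$. Let $Q$ denote probability conditional on $\mathcal E$. Then
\begin{equation}\label{eq:levels}
Q(\ell(\xi)=0)\ge1/2,\qquad Q(\ell(\xi)=k)\le e^{1-k}\quad(k\ge1).
\end{equation}
We will construct $W$, independent of $\xi$, such that $\sgn(\xi+W)$ is exactly uniform under $Q$. By \eqref{eq:omb}, this implies $X+W\in\mathcal D_\delta$.

If $\ell(x)\le k_0$, then $\|x\|_\infty\le2M+\sigma\sqrt{2k_0}\le b$. Let $\mathcal I$ be the set of integers $k$ with $k_0<k\le\lceil L\rceil$; it may be empty. For $k\in\mathcal I$, Lemma~\ref{lem:gauss}(ii) gives a $v$-net $\mathcal N_k\subseteq\sqrt{2k}\,\mathcal B$ with $|\mathcal N_k|\le2e^{\kappa k}$. Every $x$ with $\ell(x)=k$ is within distance $b$ of $\mathcal N_k$ in the maximum norm. Moreover,
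\begin{equation}\label{eq:range}
\tfrac12\|h/(1+\eps)\|_\Sigma^2\le(1-\eps)k\le k-1\le L\qquad\text{for }k\in\mathcal I,\ h\in\sqrt{2k}\,\mathcal B .
\end{equation}

\paragraph{Step 2: A proposal with independent coordinates.} Let $a_j\ge0$ be an $\eps$-quantile of $V_j$, so that $\PP(V_j<a_j)\le\eps\le\PP(V_j\le a_j)$. Feasibility and $\psi(\eps)\ge\eps^2/2$ imply
\begin{equation}\label{eq:weak}
\#\{j:|h_j|>a_j\}\le\|h\|_\Sigma^2/\eps^2\qquad\text{whenever }\tfrac12\|h\|_\Sigma^2\le L.
\end{equation}
Take $V_1,\ldots,V_d$, fair signs $\eta_1,\ldots,\eta_d$ and uniform variables $U_1,\ldots,U_d$ on $(0,1)$, independent of each other and of $\xi$. Put
\[
T_j=(1+\eps)\max\{V_j,a_j\}+b(1+KU_j),\qquad Y_j=\eta_jT_j .
\]

Fix $k\in\mathcal I$ and $h\in\mathcal N_k$, and let $J_h=\{j:|h_j|>(1+\eps)a_j\}$. By \eqref{eq:range} and \eqref{eq:weak}, $|J_h|\le2k/\eps^2$. The vector $\sgn(Y+h)$ has density
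\[
p_h(s)=\prod_{j\in J_h}\big(1+m_j\sgn(h_j)s_j\big),\qquad m_j=\PP(T_j<|h_j|),
\]
with respect to $u$. Since $m_j\le\PP(V_j<|h_j|/(1+\eps))$, feasibility and \eqref{eq:range} give $\sum_j\psi(m_j)\le(1-\eps)k$.

The variable $\log p_h(\sgn(Y+h))$ is a sum of $|J_h|$ independent terms. The $j$-th term equals $\log(1\pm m_j)$ with probability $(1\pm m_j)/2$. It has mean $\psi(m_j)$, is at most $1$, and has second moment at most $\log^22+2e^{-2}<1$. Use $e^z\le1+z+z^2$ for $z\le1$, and Chernoff's bound with parameter $\tau=\eps^3/8$. This gives
\begin{equation}\label{eq:typ1}
\PP\big(p_h(\sgn(Y+h))>e^{(1-\eps/2)k}\big)\le\exp\big(-\tau\eps k/2+2\tau^2k/\eps^2\big)=e^{-2\kappa k}.
\end{equation}

Next let $n_h(Y)=\#\{j\in J_h:|Y_j+h_j|\le b\}$. The density of $Y_j$ is at most $1/(2Kb)$, so each of these independent events has probability at most $1/K$. Chernoff's bound with parameter $2/\zeta$ gives
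\begin{equation}\label{eq:typ2}
\PP(n_h(Y)>\zeta k)\le e^{-2k}\big(1+e^{2/\zeta}/K\big)^{|J_h|}\le e^{-k}.
\end{equation}

Let $\mathcal G$ be the event that $p_h(\sgn(Y+h))\le e^{(1-\eps/2)k}$ and $n_h(Y)\le\zeta k$ for all $k\in\mathcal I$ and all $h\in\mathcal N_k$. It depends only on $Y$. By \eqref{eq:typ1}, \eqref{eq:typ2} and \eqref{eq:k0},
\[
\PP(\mathcal G^c)\le\sum_{k>k_0}2e^{\kappa k}\cdot2e^{-2\kappa k}\le\gamma .
\]

\paragraph{Step 3: On $\mathcal G$, no orthant gets much more than its share.} Fix $s\in\{-1,1\}^d$ and $x\in\RR^d$. If $\ell(x)\le k_0$, then $\sgn(Y+x)=\eta$, so $2^d\,\PP(\mathcal G,\sgn(Y+x)=s)\le1$.

Suppose instead that $\ell(x)=k\in\mathcal I$, and pick $h\in\mathcal N_k$ with $\|x-h\|_\infty\le b$. For $j\notin J_h$, both $|x_j|$ and $|h_j|$ are less than $T_j$, so $Y_j+x_j$ and $Y_j+h_j$ have the same sign. They also have the same sign if $|Y_j+h_j|>b$. Therefore, on $\mathcal G\cap\{\sgn(Y+x)=s\}$, the vector $s'=\sgn(Y+h)$ differs from $s$ in at most $\zeta k$ places, all in $J_h$. With $y=\eps^3/16$, the number of such $s'$ is
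\[
\sum_{i\le\zeta k}\binom{|J_h|}{i}\le y^{-\zeta k}(1+y)^{|J_h|}\le e^{\eps k/8}\,e^{\eps k/8}.
\]
By the definition of $\mathcal G$, each $s'$ satisfies $2^d\,\PP(\mathcal G,\sgn(Y+h)=s')\le e^{(1-\eps/2)k}$. Hence
\[
2^d\,\PP(\mathcal G,\sgn(Y+x)=s)\le e^{(1-\eps/4)k}.
\]
Integrating over $x$ and using \eqref{eq:levels} and \eqref{eq:k0}, we conclude that
\[
f_0(s):=2^d\,Q(\mathcal G,\sgn(\xi+Y)=s)\le1+\sum_{k>k_0}e^{1-\eps k/4}\le1+\gamma .
\]
Put $f=(1-2\gamma)f_0$. Then $0\le f\le1-\gamma$, and $p:=\int f\,du=(1-2\gamma)\PP(\mathcal G)$ lies in $[1-3\gamma,1)$.

\paragraph{Step 4: Filling the deficit.} Let $t_j=2a_j/\eps+2b$ and $N=\#\{j:|\xi_j|\ge t_j\}$. If $\ell(\xi)\le k_0$, then $N=0$. If $\ell(\xi)=k\in\mathcal I$, choose $h\in\sqrt{2k}\,\mathcal B$ with $\|\xi-h\|_\infty\le2M$. Then $|\xi_j|\ge t_j$ forces $|\eps h_j/2|>a_j$. By \eqref{eq:range} we may apply \eqref{eq:weak} to $\eps h/2$, which gives $N\le k/2$. So by \eqref{eq:levels} and \eqref{eq:k0},
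\[
\EE_Q[2^N;N\ge1]\le\gamma/2\le\gamma\,Q(N=0).
\]
Apply Lemma~\ref{lem:vertex} with $g=1-f$. Summing its conclusion over $s$ shows that the weights $\nu$ have total mass $1-p$.

Now define $W$. Draw $Y$ and, if $\mathcal G$ occurs, set $W=Y$ with probability $1-2\gamma$. In all other cases set $W=t\circ\eta'$, where $\eta'$ is drawn independently from $\nu/(1-p)$. Then, as required,
\[
Q(\sgn(\xi+W)=s)=2^{-d}f(s)+2^{-d}(1-f(s))=2^{-d}\quad\text{for all }s.
\]

\paragraph{Step 5: Size of the error.} We have $a_j^q\le\EE V_j^q/(1-\eps)$, and therefore
\[
\EE\max\{V_j,a_j\}^q\le\EE V_j^q+\eps a_j^q\le\EE V_j^q/(1-\eps).
\]
The vertex is used with probability at most $3\gamma=(\eps^2/2)^q$. Hence
\[
\|W_j\|_{L^q}\le\|T_j\|_{L^q}+\frac{\eps^2}2t_j\le\frac{1+2\eps}{1-\eps}\|V_j\|_{L^q}+(K+2)b .
\]
Finally, $\|\xi_j\|_{L^q}$ is at most $M$ times a constant depending only on $q$.\qed

\section{Proof of Proposition~\ref{prop:values}}\label{s:values}
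Let $U$ be uniform on $(0,1)$ and let $\Delta\succeq\Sigma$ be diagonal. Put $V_j^2=2\min\{\Delta_{jj}\psi(U),\sigma^2L\}$. If $\|h\|_\Sigma^2\le2L$, then $h_j^2\le2\sigma^2L$, so $V_j<|h_j|$ implies $\psi(U)<h_j^2/(2\Delta_{jj})$. Therefore
\[
\sum_j\psi(\PP(V_j<|h_j|))\le\sum_j\frac{h_j^2}{2\Delta_{jj}}\le\tfrac12\|h\|_\Sigma^2,
\]
and $V$ is feasible. This proves part 1. The choices $\Delta=\lambda I$ and $\Delta=dI$ give the upper bounds in parts 2 and 3.

Now suppose that $\Sigma s=\lambda s$ with $s\in\{-1,1\}^d$, and let $V$ be feasible. Let $\overline V$ be a uniformly chosen coordinate of $V$. Take $h=xs$ with $x\ge0$, so that $\|h\|_\Sigma^2=x^2d/\lambda$. By Jensen's inequality,
\[
\psi(\PP(\overline V<x))\le x^2/(2\lambda)\qquad\text{for }x^2\le2\lambda L/d .
\]
Thus $\overline V^2$ stochastically dominates $2\lambda\min\{\psi(U),L/d\}$. Taking $L=\infty$ gives the lower bound in part 2. Taking $\Sigma=\mathbf{11}^\top$ and $\lambda=d$ gives the lower bound in part 3.\qed

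\section{Proof of Theorem~\ref{thm:worst}}\label{s:worst}
By passing to subsequences, we may assume that either $L/\log d\to\infty$ or $L=O(\log d)$.

In the first case $\delta\to0$, and the claimed expression is asymptotic to $\Gamma=2\int_0^1\min\{d\psi,L\}$. Since $\psi\le1$, we have $\Gamma\ge(2\log2-1)\min\{d,L\}$. Hence $M^2\le2\log(2d)=o(\Gamma)$, uniformly over correlation matrices. The result follows from Theorem~\ref{thm:main} and part 3 of Proposition~\ref{prop:values}.

In the second case, dominated convergence shows that the claimed expression is asymptotic to $2(1-2\delta)\log(d/\delta)$. We prove the two bounds separately.

\paragraph{Upper bound.} Let $t=\sqrt{2\log(d/\delta)}$. Then $\PP(\|\xi\|_\infty\ge t)\le2d\,\overline\Phi(t)\le\delta/t$. Report $X+t\eta$, with $\eta\sim u$, with probability $p=(1-2\delta)/(1-\delta/t)\le1$. Otherwise report $X$. This estimator satisfies \eqref{eq:omb}, and its mean squared error per coordinate is $1+pt^2\sim2(1-2\delta)\log(d/\delta)$.

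\paragraph{Lower bound.} Let $k=\lceil\log^2d\rceil$ and $n=\lfloor d/k\rfloor$. Let $\xi$ consist of $n$ independent blocks, each repeating one standard normal variable $k$ times, together with independent leftover coordinates. Fix $\eps\in(0,1)$, and set $c^2=1-\eps$ and $t^2=2(1-\eps)\log(d/\delta)$. Let $\hth\in\mathcal D_\delta$.

Let $A$ be the event that in some block more than $(1+\eps)k/2$ coordinates of $\hth-\theta$ are positive, or more than $(1+\eps)k/2$ are negative. By \eqref{eq:events} and Hoeffding's inequality, for every $\theta$,
\begin{equation}\label{eq:A}
P_\theta(A)\le2\delta+2ne^{-\eps^2k/2}=(2+o(1))\delta,
\end{equation}
because $\delta\ge d^{-O(1)}$. The same bound holds after averaging over the prior of Lemma~\ref{lem:gauss}(iv), under which $\hth-\theta=W+c\xi'$.

Call a block \emph{weak} if more than $\eps k$ of its coordinates have $|W_j|\le ct$. In a weak block,
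\[
\#\{j:W_j\ge-ct\}+\#\{j:W_j\le ct\}>(1+\eps)k,
\]
so one of the two counts exceeds $(1+\eps)k/2$. If it is the first, then $A$ occurs whenever the common value of $\xi'$ on the block exceeds $t$. If it is the second, then $A$ occurs whenever that value is below $-t$. Given $W$, these events are independent across blocks, and each has probability $\overline\Phi(t)$.

Let $F$ be the event that at least $\eps n$ blocks are weak, and put $x=\eps n\overline\Phi(t)=\delta(d/\delta)^{\eps+o(1)}$. Then $\PP(A)\ge\PP(F)(1-e^{-x})$. Since $1/(1-e^{-x})\le1+1/x$ and $\delta/x\to0$, \eqref{eq:A} gives $\PP(F)\le2\delta+o(1)$. Outside $F$ we have $\|W\|_2^2\ge(1-\eps)^2nk\,c^2t^2$. The Bayes risk per coordinate is therefore at least
\[
\frac1d\,\EE\|W\|_2^2\ge(1-2\delta-o(1))(1-\eps)^4\cdot2\log(d/\delta).
\]
Letting $\eps\downarrow0$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:sup}}\label{s:sup}
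\paragraph{Lower bounds.} In Lemma~\ref{lem:gauss}(iv), the symmetry of $\xi'$ and the triangle inequality give $\EE\|W+c\xi'\|_\infty\ge cM$. Letting $c\uparrow1$ shows that $R_\infty\ge M$.

Next fix $\hth\in\mathcal D_\delta$, $\theta$ and $k$. Choose $h\in\mathcal B$ and a set $J$ of $k$ indices with $|h_j|\ge\omega_k$ for $j\in J$. For $r>0$, the event $\{\|\hth-\theta\|_\infty<r\omega_k\}$ is contained in
\[
A_r=\{\sgn(h_j)(\hth_j-\theta_j-rh_j)<0\text{ for all }j\in J\}.
\]
By \eqref{eq:events}, $P_{\theta+rh}(A_r)\le2\delta+2^{-k}\le3e^{-r_k^2/2}$. Let $a=(r_k^2-2\log3)_+^{1/2}$, so that $a\ge r_k-\sqrt{2\log3}$. By Lemma~\ref{lem:gauss}(iii),
\[
\EE_\theta\|\hth-\theta\|_\infty\ge\omega_k\int_0^a\big(1-e^{-(a-r)^2/2}\big)\,dr\ge\omega_k\big(a-\sqrt{\pi/2}\big)\ge\omega_kr_k-3\sigma .
\]
The last step uses $\omega_k\le\sigma$ and $\sqrt{2\log3}+\sqrt{\pi/2}<3$.

\paragraph{Upper bound.} Let $b=2M+2\sigma$ and $D=\min\{r\ge0:\xi\in b\,\mathcal C+r\mathcal B\}$. Since $2\mathcal B\subseteq2\sigma\mathcal C$, Lemma~\ref{lem:gauss}(i) gives
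\[
\PP(D>r)\le\overline\Phi(2+r)\le\overline\Phi(2)\,e^{-2r-r^2/2}\le\tfrac1{40}e^{-2r-r^2/2}.
\]
Thus $\mathcal E=\{D\le\sqrt{2L}\}$ has probability at least $1-\delta$.

Set $t=\Omega+b+\sigma$ and $N=\#\{j:|\xi_j|\ge t\}$. On $\mathcal E\cap\{D\le\sqrt{2k\log2}\}$ we have $D\le r_k$. Then $|\xi|_{(k)}\le b+r_k\omega_k<t$, and so $N<k$. It follows that
\[
\EE[2^N;N\ge1,\mathcal E]\le\sum_{k=1}^d2^k\,\PP\big(D>\sqrt{2k\log2}\big)\le\frac1{40}\sum_{k\ge1}e^{-2\sqrt k}\le\frac1{80}.
\]
On the other hand, $\PP(N=0,\mathcal E)\ge\PP(D=0)\ge39/40$. So Lemma~\ref{lem:vertex} applies to $Q=\PP(\,\cdot\mid\mathcal E)$ with $\gamma=1/2$ and $g\equiv1$. It gives a probability law $\nu$ such that, for independent $\eta\sim\nu$, the vector $\sgn(\xi+t\eta)$ is uniform given $\mathcal E$. Hence $X+t\eta\in\mathcal D_\delta$. Its risk is at most $t+M=\Omega+3M+3\sigma\le\Omega+7M$.\qed

\section{Proof of Theorem~\ref{thm:lan}}\label{s:lan}
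We may assume that the lower limit is finite, and pass to a subsequence attaining it. Then $T_n=\sqrt n(\hth_n-\theta_0)$ is tight under $\theta_0$. Along a further subsequence it converges jointly with the normalized score. By Le Cam's third lemma, $T_n$ then converges in law under $\theta_{n,h}$ for every $h$. In this situation the asymptotic representation theorem \citep[Theorem 7.10]{vdv} provides a randomized statistic $T$, based on one observation from $N(h,\Sigma)$, whose law under each $h$ is the corresponding limit.

Fix $h$. By \eqref{eq:local} and \eqref{eq:omb}, there are sign vectors $S_n$ of $T_n-h$ whose laws under $\theta_{n,h}$ tend to $u$. Take a subsequential limit $(Z,S)$ of $(T_n-h,S_n)$. The conditions $S_jZ_j\ge0$ define a closed set, so they hold in the limit. Thus $S$ is a uniform sign vector of $Z$, and $Z$ has the law of $T-h$. Since $h$ was arbitrary, $T\in\mathcal D_0$. Inequality \eqref{eq:info} at the parameter value $0$ gives $\EE_0\|T\|_2^2\ge dR_*(\Sigma,0)^2$. Fatou's lemma now proves the first claim.

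For the second claim, the normalized error converges in law to $\xi+W$ under every $\theta_{n,h}$. The marginals of $\xi+W$ are continuous, so the orthant probabilities converge to those of $\xi+W$. These all equal $2^{-d}$.\qed

\end{document}
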